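# Quantum eigenvalue transformation of diagonalizable matrices beyond holomorphic functions: an algorithm and nearly matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalue transformation $h(A)=Vh(D)V^{-1}$ of a diagonalizable matrix is defined for any function $h$ on its spectrum, but existing quantum algorithms for non-normal matrices approximate $h$ by holomorphic functions. We remove this restriction. Suppose that $\|A\|\le1$, the spectrum lies in a compact set $K$, the condition number of $V$ is at most $\kappa$, and $|h|\le1$. Suppose also that on every disc of radius $r$ centered in $K$, the function $h$ is within $\epsilon$ of a holomorphic function bounded by $2$. We block-encode $h(A)$ with normalization $O(\kappa)$ and error $O(\kappa\epsilon)$ using $\widetilde O(\kappa/r)$ queries, independently of the dimension.

With the largest admissible $r$, this cost is optimal for each individual $h$, up to logarithmic factors in the cost and the precision. The lower bound assumes that $K$ is connected and lies in $|z|\le1/2$, and that $r$ is polylogarithmically smaller than the diameter of $K$. It also assumes that either $K$ is convex and $\kappa\ge2$, or $\kappa$ is at least polylogarithmic. In particular, on such a convex set with interior, every non-holomorphic Lipschitz function costs $\widetilde\Theta(\kappa/\epsilon)$ queries for small $\epsilon$.

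## 1 Introduction

For Hermitian matrices, the cost of computing a matrix function on a quantum computer reduces to a scalar question. The quantum singular value transformation (QSVT) implements any bounded polynomial approximation [GSLW19], and the approximate degree is also a lower bound [MS23].

An, Childs, Lin and Ying [ACLY24] formulate the corresponding task for non-normal matrices. Given $A=VDV^{-1}$ and a function $h$ on its spectrum, the task is to encode

$$h(A)=Vh(D)V^{-1}. \tag{1}$$

They solve it when $A+A^\dagger\succeq0$ and $h$ is the Laplace transform of an integrable function, using a linear combination of Hamiltonian simulations (Lap-LCHS). They also point out that non-normal matrices lack a unifying theory like the one behind QSVT.

Definition (1) does not require $h$ to be holomorphic. It includes taking real parts or moduli of eigenvalues, and filtering them by a smooth cutoff whose edge passes through the spectrum. If the eigenvalues may lie anywhere in a two-dimensional region, these functions cannot be approximated by polynomials in $z$ or by rational functions with poles outside the region. It is not even evident that their cost can be bounded independently of the dimension. This leads to the following question.

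> *For an arbitrary function $h$, which scalar property of $h$ determines the query complexity of (1)?*

### 1.1 Related works

Holomorphic functions have been implemented by contour integrals [TOSU21, JA26], Chebyshev and Faber expansions [LS24], and Lap-LCHS [ACLY24]. Recent methods use regular block encodings [GLS26], Weyl calculus [NY26], or linear combinations of Hermitian matrices [WLCL26]. Near-optimal normalization for polynomials on a convex numerical range is obtained in [WZD+26].

Non-holomorphic functions have been treated in two settings. For real spectra, polynomial approximation is still available [LS24]. For normal matrices, one can use the commuting real and imaginary parts [BSS23]. The second approach does not extend to non-normal matrices: for $h(z)=\bar z$ it returns $A^\dagger$ instead of $V\bar DV^{-1}$.

The closest work is the oblique eigenprojection algorithm of Dalzell and Su [DS26]. It implements the indicator of a region whose boundary is separated from the spectrum by a gap, and it reduces the normalization by two-sided preconditioning. That function is still holomorphic near the spectrum. The authors suggest more general non-analytic functions as a further direction. To our knowledge, no earlier algorithm treats general functions of non-normal matrices with two-dimensional spectra at dimension-independent cost.

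### 1.2 Contribution and main idea

Let $K$ be a compact subset of the closed unit disc. Write $\mathcal M(K,\kappa)$ for the matrices $A=VDV^{-1}$, of any dimension, such that

$$\|A\|\le1,\qquad \operatorname{spec}(A)\subset K,\qquad \|V\|\|V^{-1}\|\le\kappa .$$

Throughout, $h:K\to\mathbb C$ satisfies $|h|\le1$. Thus $\|h(A)\|\le\kappa$, and we measure normalization and error in units of $\kappa$. Let $\mathbb D(c,r)$ denote an open disc.

**Definition.** The *radius of holomorphy* $r_h(\epsilon)$ is the supremum of those $r\in(0,1]$ with the following property. For every $c\in K$ there is a holomorphic function $f$ on $\mathbb D(c,r)$ such that

$$|f|\le2\ \text{ on }\mathbb D(c,r),\qquad |f-h|\le\epsilon\ \text{ on }K\cap\mathbb D(c,r).$$

If there is no such $r$, we set $r_h(\epsilon)=0$.

The approximants on different discs need not agree. Constants are allowed, so $r_h(\epsilon)>0$ for every continuous $h$.

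**Result 1** (Informal version of Theorem 5). *If $r_h(\epsilon)>0$, then $h(A)$ can be block-encoded for all $A\in\mathcal M(K,\kappa)$ with normalization $O(\kappa)$ and error $O(\kappa\epsilon)$, using $\widetilde O(\kappa/r_h(\epsilon))$ queries.*

**Result 2** (Informal version of Theorem 6). *Let $K\subset\{|z|\le1/2\}$ be connected. Assume either that $K$ is a fixed convex set and $\kappa\ge2$, or that $\kappa$ is at least polylogarithmic in $1/\epsilon$. Consider any algorithm with error $\kappa\epsilon$ and normalization $\operatorname{poly}(\kappa/\epsilon)$. It needs $\widetilde\Omega(\kappa/r_h(\epsilon'))$ queries, where $\epsilon'=\epsilon\operatorname{polylog}(\kappa/\epsilon)$, provided that $r_h(\epsilon')$ is polylogarithmically smaller than $\operatorname{diam}K$.*

In this range, the radius of holomorphy plays the role that the approximate degree plays for Hermitian matrices. Section 5 gives the following consequences for $\kappa\ge2$ and small $\epsilon$. All sets in the table are intersected with $|z|\le1/2$.

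| Function | Spectrum | Queries |
|---|---|---|
| Lipschitz, not holomorphic (e.g. $\bar z$, $\operatorname{Re}z$) | convex set with interior | $\widetilde\Theta(\kappa/\epsilon)$ |
| $e^{-Tz}$, $T$ large | $\operatorname{Re}z\ge0$ | $\widetilde\Theta(\kappa T)$ |
| $e^{-T/z}$, $\gamma$ small, $20\gamma\le T\le 1/(5\gamma)$ | $\operatorname{Re}z\ge\gamma$ | $\widetilde\Theta(\kappa/\gamma)$ |
| $e^{-T\sqrt z}$, $T\ge1$ | $\operatorname{Re}z\ge0$ | $\widetilde\Theta(\kappa T^2/\epsilon^2)$ |

**The algorithm.** We glue the local approximants into a function $F$ and write $F(A)$ as an area integral of resolvents. This is the calculus of Dyn'kin and Helffer–Sjöstrand [Dyn72, HS89]. The integration points run through the spectrum, so we replace each resolvent by a regularized least-squares solution, using Girko's Hermitization [Gir84].

We then require the residual of the least-squares problem to have vanishing holomorphic moments on every small disc. This constraint allows the regularization parameter to be about $r/\kappa$, with only logarithmic dependence on $\epsilon$. Moment matching is familiar from Vitushkin's approximation scheme [Vit67], and our error analysis resembles the use of witnesses in span programs [Rei09]. The implementation uses transducers [BJY24] and their Toeplitz unrolling [Low26].

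**The lower bound.** We extract local holomorphic approximants from an arbitrary circuit. First we continue the circuit analytically, treating $A$ and $A^\dagger$ as independent variables. Along a family of oblique projectors, the dependence on $\bar z$ moves into a separate block, where a hybrid argument [BBBV97] hides it. To gain the factor $\kappa$, we construct matrices in which a perturbation of size about $|z|/\kappa$ moves one eigenvalue by $z$ and fixes all the others.

### 1.3 Discussion

All the transformations above come from one object: the resolvent of the Hermitized matrix $A\otimes I-I\otimes Z$, where $Z$ is a known diagonal matrix. This resolvent is a Laplace transform of Hamiltonian evolutions. The function $h$ enters only through the vectors on which the resolvent is compressed. This gives a unifying structure of the kind sought in [ACLY24] for the class $\mathcal M(K,\kappa)$. That class neither contains nor is contained in the class with $A+A^\dagger\succeq0$.

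Some hypotheses in Result 2 cannot be dropped. The function $h(z)=z$ needs one query for every $\kappa$, so some condition on the size of $r_h$ is necessary. For the role of connectedness, take $K=\{0,s,1/2\}$ with $s$ small, and let $h$ be the indicator of $s$. Then $r_h(1/4)=O(s)$. But $h(A)=A(A-\frac12)/(s(s-\frac12))$, and uniform amplification [GSLW19] reaches normalization $2\kappa$ with $\widetilde O(1+1/(\kappa s))$ queries.

We have not optimized the logarithms. The lower bound concerns block encodings, and we do not claim it for preparing a single output state.

### 1.4 Organization

Section 2 fixes the model and collects standard facts. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 the applications. Technical proofs are in the appendices.

## 2 Preliminaries

The letter $C$ denotes a universal constant that may change between occurrences, unless a dependence is stated. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of logarithms of the parameters. We often omit tensor factors of the identity.

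### 2.1 Oracles

A unitary is an $(\alpha,\varepsilon)$-block encoding of $X$ if its top-left block $Y$ satisfies $\|\alpha Y-X\|\le\varepsilon$. The input is a unitary $O_A$ whose top-left block is $A$. A query is one use of $O_A$ or $O_A^\dagger$, possibly controlled.

An algorithm for $h$ on $\mathcal M(K,\kappa)$ consists of one circuit for each input size. It must be correct for every $A$ in the class and every valid $O_A$. Its other gates are arbitrary but do not depend on the input. Its query cost is the maximum over all input sizes.

### 2.2 Standard facts

**(F1)** Products and linear combinations of block-encoded matrices can be block-encoded. If $X$ has a block encoding with normalization $O(1)$ and $\|X^{-1}\|=O(1)$, then $O(\log(1/\epsilon))$ uses of it give an $(O(1),\epsilon)$-block encoding of $X^{-1}$ [GSLW19].

**(F2)** Let $O$ be a Hermitian unitary with $\langle0|O|0\rangle=\mathcal H$. Then $\mathcal W=(2|0\rangle\langle0|-I)O$ satisfies $\langle0|\mathcal W^k|0\rangle=T_k(\mathcal H)$, where $T_k$ is the Chebyshev polynomial [LC19].

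**(F3)** If $F$ is Lipschitz and compactly supported, the Cauchy–Pompeiu formula gives

$$F(\lambda)=\frac1\pi\int\frac{\bar\partial F(w)}{\lambda-w}\,d^2w .$$

**(F4)** Let $f$ be holomorphic on $\mathbb D(c,R)$ with $|f|\le\Lambda$, where $\Lambda\ge2$. Suppose every circle $|z-c|=t$, $0\le t<R$, contains a point where $|f|\le3/2$. The Beurling–Nevanlinna theorem [Ran95, §4.5] gives

$$|f(z)|\le\tfrac32\,\Lambda^{2\sqrt{|z-c|/R}}.$$

In particular, $|f|\le2$ on $\mathbb D(c,R/(C\ln^2\Lambda))$.

**(F5)** Let $p$ have degree at most $m$, with $\|p\|\le1$ on $[0,1]$. Then $\|p'\|\le2m^2$ on $[0,1]$, and $\|p(z)\|\le(C(1+|z|))^m$ for all $z\in\mathbb C$. These are the Markov and Bernstein inequalities [DL93]. They extend to matrix-valued polynomials by applying linear functionals.

## 3 Eigenvalue transformation by constrained least squares

Fix $\kappa\ge1$, $0<\epsilon\le1/2$ and $0<r<r_h(\epsilon)$. In this section,

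$$\rho=\frac r{10},\qquad L=1+\ln\frac{\kappa}{r\epsilon},\qquad m=\Big\lceil\log_2\frac1{\rho^2\epsilon}\Big\rceil=O(L).$$

### 3.1 Formulation

For $a$ in the lattice $(\rho/3)\mathbb Z[i]$, let $\chi_a$ be the product of the tent functions of half-width $\rho/3$ centered at $\operatorname{Re}a$ and $\operatorname{Im}a$. Then $\sum_a\chi_a=1$, $\operatorname{supp}\chi_a\subset\mathbb D(a,\rho/2)$, and $|\bar\partial\chi_a|\le3/\rho$.

If $\mathbb D(a,5\rho)$ meets $K$, it lies in a disc of radius $r$ centered in $K$. Let $f_a$ be the approximant on that disc. Otherwise put $f_a=0$. The function $F=\sum_a\chi_af_a$ is Lipschitz and compactly supported, and $|F-h|\le\epsilon$ on $K$. Since $\sum_a\bar\partial\chi_a=0$,

$$\bar\partial F=\sum_{a,b}\chi_b\,\bar\partial\chi_a\,(f_a-f_b). \tag{2}$$

Only neighboring lattice points with $|a|\le1+6\rho$ contribute. Index these pairs by $j$, and put

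$$a_j=a,\qquad g_j=f_a-f_b,\qquad \nu_j=\chi_b\,\bar\partial\chi_a/\pi .$$

There are $O(\rho^{-2})$ pairs, and they have the following properties:

- $g_j$ is holomorphic on $\mathbb D(a_j,4.5\rho)$, where $|g_j|\le4$.
- $|g_j|\le2\epsilon$ on $K\cap\mathbb D(a_j,4\rho)$.
- $\nu_j$ is supported in $\mathbb D(a_j,\rho/2)$, and $|\nu_j|\le1/\rho$.

By (F3),

$$F(\lambda)=\sum_j\int\frac{g_j(w)\nu_j(w)}{\lambda-w}\,d^2w. \tag{3}$$

### 3.2 Discretization of the integral

The next lemma replaces (3) by finite-dimensional data. The diagonal matrix $Z$ lists the quadrature nodes, and the projector $\Pi$ records the first $m$ moments on each disc. The proof is in Appendix A.

**Lemma 1.** *Let $0<\delta\le\rho/m$ and $\ell=\ln(1/\delta)$. There is a Hilbert space $\mathcal K$ of dimension $O(\delta^{-2})$ carrying a diagonal matrix $Z$ with $\|Z\|\le2$, an orthogonal projector $\Pi$, a row vector $g$ and a column vector $\omega$, with the following properties. Put*

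$$Q_\lambda=(|\lambda-Z|^2+\delta^2)^{-1},\qquad B(\lambda)=\big[\,\lambda-Z,\ \ \delta(I-\Pi)\,\big].$$

*For every $\lambda\in K$:*

1. *$gQ_\lambda g^\dagger\le C\ell$, $\ \omega^\dagger Q_\lambda\omega\le C\ell/\rho^2$, and $\|\Pi Q_\lambda\Pi\|\le Cm^2\ell/\rho^2$.*
2. *There is a row vector $\eta_\lambda$ such that*
$$|\eta_\lambda\omega-h(\lambda)|\le C\epsilon,\qquad \big\|[g,0]-\eta_\lambda B(\lambda)\big\|\le C\epsilon\delta\sqrt\ell .$$

### 3.3 From scalars to matrices

For $A\in\mathcal M(K,\kappa)$, define

$$M=A\otimes I-I\otimes Z,\qquad P=(M^\dagger M+\delta^2)^{-1},\qquad \widetilde P=(MM^\dagger+\delta^2)^{-1}.$$

**Lemma 2.** *For every linear map $Y$ into $\mathcal K$, identified with $I\otimes Y$,*

$$\|Y^\dagger PY\|,\ \|Y^\dagger\widetilde PY\|\le\kappa^2\max_{\lambda\in K}\|Y^\dagger Q_\lambda Y\|.$$

*Proof.* Write $M=VM_0V^{-1}$, where $M_0=D\otimes I-I\otimes Z$. Since $V^\dagger V\succeq\|V^{-1}\|^{-2}$,

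$$V^\dagger P^{-1}V=M_0^\dagger V^\dagger VM_0+\delta^2V^\dagger V\succeq\|V^{-1}\|^{-2}(M_0^\dagger M_0+\delta^2).$$

Inverting gives $P\preceq\|V^{-1}\|^2\,V\big(\bigoplus_kQ_{\lambda_k}\big)V^\dagger$, where $\lambda_k$ are the eigenvalues of $A$. The maps $V$ and $Y$ act on different tensor factors, so the first bound follows. The second follows by applying the same argument to $M^\dagger$. ∎

We now choose

$$\delta=\frac{c_0\rho}{\kappa L^{3/2}},$$

where $c_0$ is a small universal constant. Since $\ell=O(L+\ln(1/c_0))$, we can ensure $\delta\le\rho/m$ and $\kappa\delta\ell\le\rho$. By Lemmas 1 and 2, we can also ensure

$$\|gPg^\dagger\|\le C\kappa^2\ell,\qquad \|\omega^\dagger\widetilde P\omega\|\le\frac{C\kappa^2\ell}{\rho^2},\qquad \|\delta^2\Pi\widetilde P\Pi\|\le\frac12. \tag{4}$$

**Theorem 3.** *For every $A\in\mathcal M(K,\kappa)$, the matrix*

$$\widetilde h(A)=gM^\dagger\big(MM^\dagger+\delta^2(I-\Pi)\big)^{-1}\omega \tag{5}$$

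*is well defined, and $\|\widetilde h(A)-h(A)\|\le C\kappa\epsilon$.*

Equivalently, $\widetilde h(A)\psi=gx$, where $x$ minimizes $\delta^2\|x\|^2+\|Mx-\psi\otimes\omega\|^2$ subject to $\Pi(Mx-\psi\otimes\omega)=0$.

*Proof.* Let $B=[M,\delta(I-\Pi)]$. The last bound in (4) gives

$$BB^\dagger=\widetilde P^{-1}-\delta^2\Pi\succeq\tfrac12\widetilde P^{-1}.$$

So $B^+=B^\dagger(BB^\dagger)^{-1}$ is a right inverse of $B$, and $\widetilde h(A)=[g,0]B^+\omega$. Moreover,

$$\|B^+\omega\|^2\le2\|\omega^\dagger\widetilde P\omega\|\le C\kappa^2\ell/\rho^2 .$$

Put $\xi_\lambda=[g,0]-\eta_\lambda B(\lambda)$. Define $\eta(A)=V\big(\bigoplus_k\eta_{\lambda_k}\big)V^{-1}$, and define $\xi(A)$ in the same way. Since $B=V\big(\bigoplus_kB(\lambda_k)\big)V^{-1}$, we have $[g,0]=\eta(A)B+\xi(A)$. Therefore

$$\widetilde h(A)=\eta(A)\omega+\xi(A)B^+\omega .$$

By Lemma 1, the first term is within $C\kappa\epsilon$ of $h(A)$. The second has norm at most

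$$C\kappa\epsilon\delta\sqrt\ell\cdot\frac{\kappa\sqrt\ell}{\rho}\le C\kappa\epsilon .$$

This proves the theorem. ∎

### 3.4 Algorithm

Implementing the factors in (5) separately would give a large normalization. We avoid this by first encoding a Cayley transform. The following lemma is an instance of the transducer and Toeplitz constructions of [BJY24, Low26]. Appendix B gives a direct proof.

**Lemma 4.** *Let a Hermitian matrix $\mathcal H$ be given by a block encoding with normalization $1$ that is itself Hermitian. Let $0<\delta\le1$, and let $U$ be a known linear map between ancilla spaces, of arbitrary norm. Put $G=U^\dagger(\delta+i\mathcal H)^{-1}U$. Then*

$$S=(I-G)(I+G)^{-1}$$

*has a $(1,\epsilon)$-block encoding using $O(\delta^{-1}\log(1/\epsilon))$ queries to the encoding of $\mathcal H$.*

We apply it to the Hermitization

$$\mathcal H=\begin{pmatrix}0&iM^\dagger\\-iM&0\end{pmatrix},\qquad 
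(\delta+i\mathcal H)^{-1}=\int_0^\infty e^{-\delta t}e^{-it\mathcal H}dt=\begin{pmatrix}\delta P&M^\dagger\widetilde P\\-\widetilde PM&\delta\widetilde P\end{pmatrix}.$$

One query gives a block encoding $O_M$ of $M/3$. Replacing $M$ by $O_M$ in the formula for $\mathcal H$ gives a Hermitian block encoding of $\mathcal H/3$. The factor $3$ is absorbed by rescaling $\delta$ and $U$ in Lemma 4.

We choose $U:\mathbb C\oplus\mathbb C\oplus\mathcal K\to\mathcal K\oplus\mathcal K$ to be

$$U=\begin{pmatrix}(\kappa\rho)^{-1/2}g^\dagger&0&0\\0&(\rho/\kappa)^{1/2}\omega&\sqrt\delta\,\Pi\end{pmatrix}.$$

Then $G$ has $3\times3$ blocks, with $G_{33}=\delta^2\Pi\widetilde P\Pi$. The Woodbury identity

$$(\widetilde P^{-1}-\delta^2\Pi)^{-1}=\widetilde P+\delta^2\widetilde P\Pi(I-G_{33})^{-1}\Pi\widetilde P$$

turns (5) into

$$\widetilde h(A)/\kappa=G_{12}+G_{13}(I-G_{33})^{-1}G_{32}. \tag{6}$$

Let $E_3$ project onto the third summand. The right side of (6) is the $(1,2)$ block of

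$$(I-GE_3)^{-1}G=\big[I+S-(I-S)E_3\big]^{-1}(I-S). \tag{7}$$

The algorithm encodes $S$ by Lemma 4, implements (7) by (F1), and selects this block.

### 3.5 Complexity analysis

**Theorem 5.** *Let $K$ be a compact subset of the closed unit disc, and let $|h|\le1$ on $K$. Let $\kappa\ge1$, $0<\epsilon\le1/2$, $0<r<r_h(\epsilon)$, and $L=1+\ln(\kappa/(r\epsilon))$. There is an algorithm that gives a $(C\kappa,C\kappa\epsilon)$-block encoding of $h(A)$ for every $A\in\mathcal M(K,\kappa)$, using*

$$O\Big(\frac\kappa r\,L^{3/2}\log^2\frac1\epsilon\Big)$$

*queries.*

*Proof.* We first show $\|G\|\le C$. By (4), the diagonal blocks satisfy

$$\|G_{11}\|,\ \|G_{22}\|\le C\kappa\delta\ell/\rho\le C,\qquad \|G_{33}\|\le\tfrac12 .$$

Cauchy–Schwarz gives $\|G_{23}\|^2\le\|G_{22}\|\|G_{33}\|$. Since $M^\dagger\widetilde P=PM^\dagger$ and $PM^\dagger MP\preceq P$, we also have $\|G_{13}\|^2\le\|G_{11}\|$. Each block below the diagonal is, up to sign, the adjoint of the corresponding block above it. Finally, Theorem 3 gives $\|\widetilde h(A)\|\le C\kappa$, so (6) bounds $G_{12}$.

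The bracket in (7) has inverse $\frac12(I-GE_3)^{-1}(I+G)$. This has norm $O(1)$, because $\|G\|\le C$ and $\|G_{33}\|\le1/2$. Hence it suffices to encode $S$ with error a small constant multiple of $\epsilon$, and the inversion uses that encoding $O(\log(1/\epsilon))$ times.

This gives an $(O(1),O(\epsilon))$-block encoding of $\widetilde h(A)/\kappa$ with $O(\delta^{-1}\log^2(1/\epsilon))$ queries. Theorem 3 completes the proof. ∎

All other gates act on ancillas only. Apart from tests of whether the oracle's ancillas are zero, they act on $O(\log(\kappa L/r))$ qubits. Given the local approximants, each can therefore be compiled into $\operatorname{poly}(\kappa L/r)$ one- and two-qubit gates.

## 4 Lower bound

**Theorem 6.** *Let $K\subset\{|z|\le1/2\}$ be compact and connected, with diameter $\Delta>0$, and let $|h|\le1$ on $K$. Let $\kappa\ge2$ and $0<\epsilon\le1/2$. Suppose that an algorithm with at most $q\ge1$ queries gives an $(\alpha,\kappa\epsilon)$-block encoding of $h(A)$ for every $A\in\mathcal M(K,\kappa)$. Put $L=\ln((\alpha+\kappa)/\epsilon)$. Assume that either*

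*(a) $\kappa\ge16L^{3/2}$, or*

*(b) $K$ is convex.*

*Then*

$$r_h(CL^2\epsilon)\ \ge\ \frac1{CL^7}\min\Big\{\Delta,\frac\kappa q\Big\}. \tag{8}$$

*In case (a), $C$ is universal. In case (b), it depends only on a lower bound for the inradius of $K$ within its affine hull.*

In particular, if the left side of (8) is less than $\Delta/(CL^7)$, then

$$q\ \ge\ \frac{\kappa}{CL^7\,r_h(CL^2\epsilon)}.$$

For the rest of this section, fix such an algorithm.

### 4.1 Analytic continuation of the circuit

For $\|X\|,\|Y\|<1$, define

$$O(X,Y)=\begin{pmatrix}X&(I-XY)^{1/2}\\(I-YX)^{1/2}&-Y\end{pmatrix},$$

with square roots given by their power series. Then $O(A,A^\dagger)$ is a unitary block encoding of $A$, and its adjoint is $O(A^\dagger,A)$.

In the circuit, replace $O_A$ by $O(X,Y)$ and $O_A^\dagger$ by $O(Y,X)$. Let $\Phi(X,Y)$ be $\alpha$ times the top-left block of the result. This function is holomorphic in the entries of $X$ and $Y$, and

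$$\|\Phi(A,A^\dagger)-h(A)\|\le\kappa\epsilon\qquad(A\in\mathcal M(K,\kappa),\ \|A\|<1).$$

The map $O$ is Lipschitz in operator norm on $\|X\|,\|Y\|\le7/8$, with a universal constant. Suppose that $\|A_0\|\le3/4$, and that $X,Y$ are within $1/(8q)$ of $A_0,A_0^\dagger$. Then each query has norm at most $1+C/q$. Hence every segment of the circuit has norm at most $C$, and $\|\Phi(X,Y)\|\le C\alpha$.

Append to the space of $A_0$ a label register with basis $|0\rangle,\dots,|J\rangle$, where $J=\lceil(\alpha/\epsilon)^2\rceil$. Put $\pi_j=|j\rangle\langle j|$. For $\|X\|,\|Y\|\le1/(8q)$ and $1\le j\le J$, define

$$\Psi_j(X,Y)=\langle0|\,\Phi\big(A_0\otimes I+X\otimes\pi_0,\ A_0^\dagger\otimes I+Y\otimes\pi_j\big)\,|0\rangle ,$$

where $\langle0|\cdot|0\rangle$ refers to the label register. The function $\Psi(X)=\Psi_j(X,0)$ does not depend on $j$. It is holomorphic in $X$ and bounded by $C\alpha$.

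**Lemma 7.** *$\big\|\frac1J\sum_{j=1}^J\Psi_j(X,Y)-\Psi(X)\big\|\le C\epsilon$.*

*Proof.* Fix a unit input vector. Let $\psi_k$ be the vector before the $k$th query when $Y=0$. It does not depend on $j$, and $\|\psi_k\|\le C$.

Turning on $Y$ changes each query only in the block with label $j$, and by at most $C/q$ in norm. By telescoping, the output changes by at most $(C\alpha/q)\sum_k\|\pi_j\psi_k\|$. Now average over $j$, and use $\sum_j\|\pi_j\psi_k\|\le\sqrt J\|\psi_k\|$. The result is at most $C\alpha/\sqrt J\le C\epsilon$. ∎

### 4.2 Removing the dependence on the adjoint

Consider the rank-one idempotents

$$E(s)=\frac12\begin{pmatrix}1&s\\s^{-1}&1\end{pmatrix},\qquad s\ne0 .$$

For real $s$, we have $E(s)^\dagger=E(1/s)$. The matrices $E(i)$ and $E(-i)$ are complementary orthogonal projectors. We can therefore place $E(s)$ on $\operatorname{span}\{|0\rangle,|j\rangle\}$, in a suitable orthonormal basis, to obtain $E_j(s)$ with

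$$E_j(i)=\pi_0,\qquad E_j(1/i)=\pi_j .$$

Each $E_j(s)$ is similar to the orthogonal projector $E_j(1)$, through a matrix of condition number $\max\{|s|,1/|s|\}$.

**Lemma 8.** *For $k=0,1$, let $A_k=V_kD_kV_k^{-1}$ have spectrum in $K$, with $\|V_k\|\le\kappa/L$ and $\|V_k^{-1}\|\le1$. Suppose that $\|A_0\|\le3/4$, and that $X=A_1-A_0$ satisfies $\|X\|\le1/(8qL)$. Then*

$$\|\Psi(X)-h(A_1)\|\le C\kappa\epsilon .$$

*Proof.* Fix $j$. On the half-annulus $1/L\le|s|\le L$, $\operatorname{Im}s\ge0$, consider

$$\begin{aligned}\varphi(s)={}&\Phi\big(A_0\otimes I+X\otimes E_j(s),\ A_0^\dagger\otimes I+X^\dagger\otimes E_j(1/s)\big)\\&-h(A_0)\otimes(I-E_j(s))-h(A_1)\otimes E_j(s).\end{aligned}$$

This function is holomorphic and bounded by $C(\alpha+\kappa)$.

For real $s$, the two arguments of $\Phi$ are adjoints of each other. The first is similar to $A_1\oplus A_0\oplus\dots\oplus A_0$ through a matrix of condition number at most $L$, so it belongs to $\mathcal M(K,\kappa)$. Hence $\|\varphi\|\le\kappa\epsilon$ on the two real segments.

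The harmonic function $\frac2\pi\arg\frac{L+s}{L-s}$ vanishes on these segments and equals $1$ on the outer semicircle. Its value at $i$ is $\frac4\pi\arctan(1/L)$. The substitution $s\mapsto-1/s$ treats the inner semicircle. Thus the two semicircles together have harmonic measure at most $3/L$ at $i$. The maximum principle for $\ln\|\varphi\|$ gives

$$\|\varphi(i)\|\le\kappa\epsilon\Big(\frac{C(\alpha+\kappa)}{\kappa\epsilon}\Big)^{3/L}\le C\kappa\epsilon .$$

Finally, $\langle0|\varphi(i)|0\rangle=\Psi_j(X,X^\dagger)-h(A_1)$. Average over $j$ and apply Lemma 7. ∎

### 4.3 A family with one sensitive eigenvalue

The next lemma supplies the factor $\kappa$. Its proof is in Appendix C.

**Lemma 9.** *Let $K$ be as in Theorem 6, and let $c\in K$. Let $\beta\ge2$ and $l=\lceil2\log_2\beta\rceil$. There are points $c_1,\dots,c_n\in K$ and a holomorphic invertible matrix function $V(z)$ on $\mathbb D(c,\Delta/(Cl^5))$ such that*

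$$\mathcal A(z)=V(z)\operatorname{diag}(z,c_1,\dots,c_n)V(z)^{-1}$$

*has the following properties.*

1. *$\|V(z)\|\le4\beta\sqrt l$ and $\|V(z)^{-1}\|\le1$.*
2. *$\|\mathcal A(c)\|\le3/4$ and $\|\mathcal A(z)-\mathcal A(c)\|\le C\sqrt l\,|z-c|/\beta$.*
3. *There is a linear functional $\tau$ on matrices with $|\tau(Y)|\le C\sqrt l\,\|Y\|/\beta$ such that the functions $\tau_k(z)=\tau\big(V(z)|k\rangle\langle k|V(z)^{-1}\big)$ satisfy*
$$|\tau_0(z)|\ge\tfrac12,\qquad \sum_{k=0}^n|\tau_k(z)|\le5l .$$

### 4.4 Proof of Theorem 6

Fix $c\in K$. It suffices to find a radius $R$ with

$$\frac{1}{CL^{5}}\min\Big\{\Delta,\frac\kappa q\Big\}\le R\le\frac\Delta2$$

and a holomorphic function $f$ on $\mathbb D(c,R)$ such that

$$|f|\le e^{CL}\ \text{ on }\mathbb D(c,R),\qquad |f-h|\le CL^2\epsilon\ \text{ on }K\cap\mathbb D(c,R). \tag{9}$$

To see this, note that if the last error exceeds $1/2$, then (8) holds after doubling $C$, by using the zero approximant. Otherwise $|f|\le3/2$ on $K\cap\mathbb D(c,R)$. Since $K$ is connected, it meets every circle about $c$ of radius at most $\Delta/2$. By (F4), $|f|\le2$ on $\mathbb D(c,R/(CL^2))$, which gives (8).

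Assume (a). Apply Lemma 9 with $\beta=\kappa/(8L^{3/2})\ge2$. Then $l\le4L$, so $\|V(z)\|\le\kappa/L$. Take

$$R=\frac1C\min\Big\{\frac\Delta{L^5},\frac\kappa{qL^3}\Big\}.$$

On $\mathbb D(c,R)$, the matrix $X(z)=\mathcal A(z)-\mathcal A(c)$ has norm at most $1/(8qL)$. Construct $\Psi$ from $A_0=\mathcal A(c)$, and define

$$f(z)=\frac{\tau\big(\Psi(X(z))\big)-\sum_{k\ge1}h(c_k)\tau_k(z)}{\tau_0(z)} .$$

This function is holomorphic, and $|f|\le C(\alpha\sqrt l/\beta+l)\le e^{CL}$.

For $z\in K\cap\mathbb D(c,R)$, we have

$$\tau\big(h(\mathcal A(z))\big)=h(z)\tau_0(z)+\sum_{k\ge1}h(c_k)\tau_k(z).$$

Lemma 8 therefore gives

$$|f(z)-h(z)|\le\frac{C\sqrt l}{\beta}\,\kappa\epsilon\le CL^2\epsilon .$$

This proves (9) in case (a). The remaining case is that $K$ is convex and $2\le\kappa<16L^{3/2}$. There the factor $\kappa$ is itself polylogarithmic, and Appendix D proves (9) using only matrices with condition number at most $2$. ∎

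## 5 Applications

In this section, the error is $\kappa\epsilon$ and the normalization is $\alpha=C\kappa$, with $C$ as in Theorem 5. We put $L=\ln((\alpha+\kappa)/\epsilon)$, as in Theorem 6. The estimates of $r_h$ used below are proved in Appendix E.

### 5.1 Non-holomorphic functions

**Corollary 10.** *Let $K\subset\{|z|\le1/2\}$ be compact and convex, with nonempty interior. Fix $h$ with $|h|\le1$, and let $\kappa\ge2$.*

1. *If $h$ extends holomorphically to a neighborhood of $K$, then $\kappa\operatorname{polylog}(\kappa/\epsilon)$ queries suffice.*
2. *If $h$ is Lipschitz, then $\widetilde O(\kappa/\epsilon)$ queries suffice.*
3. *If $h$ is not holomorphic in the interior of $K$, then $c\kappa/(\epsilon L^9)$ queries are necessary whenever $\epsilon L^9\le c$. Here $c>0$ depends only on $h$ and $K$.*

*Proof.* In the three cases, $r_h(\epsilon)$ is $\Omega(1)$, $\Omega(\epsilon)$ and $O(\epsilon)$, respectively. Apply Theorems 5 and 6. ∎

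Thus polylogarithmic dependence on the precision forces holomorphy. For example, conjugating the eigenvalues of a normal matrix takes one query, since the answer is $A^\dagger$. For matrices with $\kappa=2$, the same task takes $\widetilde\Theta(1/\epsilon)$ queries.

### 5.2 Differential equations under a spectral assumption

The next three functions are the solution operators considered in [ACLY24]. They correspond to $u'=-Au$, to the mass-matrix equation $Au'=-u$, and to the decaying branch of $u''=Au$. We make no assumption on $A+A^\dagger$. Put

$$K_\gamma=\{z:|z|\le1/2,\ \operatorname{Re}z\ge\gamma\}.$$

**Corollary 11.** *Let $\kappa\ge2$, and let $\epsilon L^9$ be smaller than a suitable universal constant. The query complexity of block-encoding each function below is as follows.*

1. *For $e^{-TA}$ on $\mathcal M(K_0,\kappa)$, it is $\widetilde\Theta(\kappa T)$, provided $T\ge CL^7$.*
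2. *For $e^{-TA^{-1}}$ on $\mathcal M(K_\gamma,\kappa)$, it is $\widetilde\Theta(\kappa/\gamma)$, provided $0<\gamma\le1/(CL^7)$ and $20\gamma\le T\le1/(5\gamma)$. The upper bound holds for every $T\ge0$.*
3. *For $e^{-T\sqrt A}$ on $\mathcal M(K_0,\kappa)$, it is $\widetilde\Theta(\kappa T^2/\epsilon^2)$, provided $T\ge1$.*

*Proof.* The radii of holomorphy are $\Theta(1/T)$, $\Theta(\gamma)$ and $\widetilde\Theta(\epsilon^2/T^2)$. The inradii of the sets $K_\gamma$ involved are bounded below. Apply Theorems 5 and 6. ∎

The factor $T^2/\epsilon^2$ also appears in the Lap-LCHS bound for $e^{-T\sqrt A}$, where it comes from the slow decay of the inverse Laplace transform. Part 3 shows that for the class considered here, no algorithm can avoid it.

## A Bounding the discretization error

*Proof of Lemma 1.*

**Nodes.** Let $n=\lceil\rho/\delta\rceil\ge m$. For each pair $j$ from Section 3.1, let $\mu_j$ put mass $\rho^2/n^2$ at each point

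$$z=a_j+\rho\zeta,\qquad \zeta=\Big(\frac12+\frac u{2n}\Big)e^{2\pi iv/n},\qquad 1\le u,v\le n .$$

Let $\mu$ be the disjoint union of these measures. Put $\mathcal K=L^2(\mu)=\bigoplus_jL^2(\mu_j)$, and let $Z$ be multiplication by $z$. Then $\dim\mathcal K=O(\delta^{-2})$, $\|Z\|\le2$, and $\mu$ has total mass $O(1)$.

The nodes of one $\mu_j$ are $\Omega(\rho/n)$-separated, and the discs $\mathbb D(a_j,\rho)$ have bounded overlap. Hence $\mu(\mathbb D(\lambda,t))\le Ct^2$ for all $t\ge\delta$. Summing over dyadic annuli gives

$$\int Q_\lambda\,d\mu\le C\ell,\qquad \int_{|z-\lambda|\le4\rho}Q_\lambda^{1/2}\,d\mu\le C\rho . \tag{10}$$

**Moments.** The functions $\bar\zeta^k$, $0\le k<m$, are orthogonal in $L^2(\mu_j)$. Their squared norms are $\rho^2s_k$, where

$$s_k\ge2\int_{1/2}^1t^{2k}\,dt\ge\frac1{2k+1}.$$

Let $\Pi$ project onto their span in every summand. Since $\sum_{k<m}(2k+1)=m^2$, any $x\in\operatorname{ran}\Pi$ satisfies $|x(z)|^2\le m^2\|x\|^2/\rho^2$ at every node.

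Define $\omega$ on the $j$th summand by

$$\omega_j=\sum_{k<m}\frac{b_{j,k}}{\rho^2s_k}\,\bar\zeta^k,\qquad b_{j,k}=\int\Big(\frac{w-a_j}\rho\Big)^k\nu_j(w)\,d^2w .$$

We have $|b_{j,k}|\le\rho2^{-k}$, so $|\omega|\le6/\rho$. By orthogonality,

$$\int p\,\omega_j\,d\mu_j=\int p\,\nu_j\,d^2w \tag{11}$$

for every holomorphic polynomial $p$ of degree less than $m$.

We identify a function $u$ on the nodes with the row vector $x\mapsto\int ux\,d\mu$. Let $g$ be the row vector that equals $g_j$ on the $j$th summand. Part 1 now follows from (10) and the pointwise bounds on $g$, $\omega$ and $\operatorname{ran}\Pi$.

**The row vector $\eta_\lambda$.** Fix $\lambda\in K$. Put $\theta_j=g_j(\lambda)$ if $|\lambda-a_j|\le3\rho$, and $\theta_j=0$ otherwise. Then $|\theta_j|\le2\epsilon$, and only $O(1)$ of the $\theta_j$ are nonzero. The function

$$u_j(z)=\frac{g_j(z)-\theta_j}{\lambda-z}$$

is holomorphic and bounded by $C/\rho$ on $\mathbb D(a_j,2\rho)$. When $|\lambda-a_j|\le3\rho$, this follows from the maximum principle on $|z-a_j|=4\rho$. Otherwise it is immediate.

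Let $p_j$ be the Taylor polynomial of $u_j$ at $a_j$ of degree $m-1$. On $|z-a_j|\le\rho$,

$$|u_j-p_j|\le C2^{-m}/\rho\le C\rho\epsilon . \tag{12}$$

On the $j$th summand, define

$$\eta_\lambda=u_j+\theta_j\,\overline{(\lambda-z)}\,Q_\lambda .$$

Then $g-\eta_\lambda(\lambda-Z)=\theta_j\delta^2Q_\lambda$. By (10), this row vector has norm at most $C\epsilon\delta\sqrt\ell$. The row vector $p=(p_j)$ satisfies $p(I-\Pi)=0$. So (10) and (12) give

$$\|\eta_\lambda(I-\Pi)\|\le\|\eta_\lambda-p\|\le C\epsilon\sqrt\ell .$$

These two estimates prove the second inequality in part 2.

For the first inequality, (10) and (3) give, respectively,

$$\eta_\lambda\omega=\sum_j\int u_j\omega_j\,d\mu_j+O(\epsilon),\qquad F(\lambda)=\sum_j\int u_j\nu_j\,d^2w+O(\epsilon).$$

By (11) and (12), corresponding terms of the two sums differ by $O(\rho^2\epsilon)$. There are $O(\rho^{-2})$ terms, and $|F(\lambda)-h(\lambda)|\le\epsilon$. This proves part 2. ∎

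## B Block encoding of a compressed resolvent

*Proof of Lemma 4.* Let $W=-i\mathcal W$, with $\mathcal W$ as in (F2). Put $t=\sqrt{1+\delta^2}-\delta\le e^{-\delta/2}$, so that $\delta=(1-t^2)/(2t)$. The generating function of the Chebyshev polynomials gives

$$\langle0|\frac{I+tW}{I-tW}|0\rangle=\frac{1+t^2}{2t}\,(\delta+i\mathcal H)^{-1}.$$

Hence

$$G=\hat U^\dagger\,\frac{I+tW}{I-tW}\,\hat U,\qquad \hat U=\sqrt{\frac{2t}{1+t^2}}\ |0\rangle\otimes U .$$

The matrix $I+G$ is invertible, because $G+G^\dagger\succeq0$.

Write $\hat U:\mathcal E\to\mathcal X$, where both spaces include the system register. On $\mathcal X\oplus\mathcal E$, define the known unitary

$$\mathcal R=(I-\mathcal J)(I+\mathcal J)^{-1},\qquad \mathcal J=\begin{pmatrix}0&-\hat U\\\hat U^\dagger&0\end{pmatrix}.$$

It maps $(x-\hat Uy,\ y+\hat U^\dagger x)$ to $(x+\hat Uy,\ y-\hat U^\dagger x)$.

Take $x=(I-tW)^{-1}(I+tW)\hat Uy$, and put $x'=x+\hat Uy$. Then $\mathcal R$ maps $(tWx',(I+G)y)$ to $(x',(I-G)y)$. Eliminating $x'$ gives

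$$S=\sum_{k\ge0}t^kS_k,\qquad S_0=\mathcal R_{22},\qquad S_k=\mathcal R_{21}W(\mathcal R_{11}W)^{k-1}\mathcal R_{12}\quad(k\ge1).$$

Now work on $\mathcal X\oplus\mathcal E_0\oplus\dots\oplus\mathcal E_{N-1}$, where each $\mathcal E_j$ is a copy of $\mathcal E$. For $j=0,\dots,N-1$, apply $W$ to $\mathcal X$ and then $\mathcal R$ to $\mathcal X\oplus\mathcal E_j$. This circuit makes $N$ queries. Its block from $\mathcal E_k$ to $\mathcal E_j$ is $S_{j-k}$ if $j\ge k$, and zero otherwise.

All finite sections of the lower triangular Toeplitz operator $\mathcal T=(S_{j-k})_{j,k\ge0}$ are therefore contractions, and so is $\mathcal T$. The unit vector $v=\sqrt{1-t^2}\,(t^j)_{j\ge0}$ satisfies

$$v^\dagger\mathcal Tv=\sum_kt^kS_k=S .$$

The normalized truncation of $v$ to $N$ entries is within $2t^N$ of $v$. Preparing this state before the circuit and unpreparing it afterwards encodes $S$ with error at most $4t^N$. It suffices to take $N=O(\delta^{-1}\log(1/\epsilon))$. ∎

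## C Construction of the sensitive family

*Proof of Lemma 9.* Translate so that $c=0$. We will add $cI$ back at the end.

**Points and weights.** Put $R=\Delta/8\le1/8$ and $n_0=\lceil\beta^2\rceil$. By connectedness, there are points $c_{k,u}\in K$ with

$$|c_{k,u}|=\frac{Rk^2}{2l^2}\Big(1+\frac u{ln_0}\Big)\le R,\qquad 1\le k\le l,\quad 0\le u<n_0 .$$

For each $u$, take the Lagrange weights for evaluation at $0$, divided by $n_0$:

$$w_{k,u}=\frac1{n_0}\prod_{k'\ne k}\frac{c_{k',u}}{c_{k',u}-c_{k,u}} .$$

These weights are nonzero. The reverse triangle inequality gives

$$n_0|w_{k,u}|\le\prod_{k'\ne k}\frac{k'^2}{|k'^2-k^2|}=\frac{2(l!)^2}{(l-k)!\,(l+k)!}\le2 .$$

Enumerate the points and weights as $c_j,w_j$ for $1\le j\le n=ln_0$. Add $c_0=0$ and $w_0=-1$. Then

$$\sum_{j=0}^nw_jc_j^k=0\quad(0\le k<l),\qquad \sum_{j=0}^n|w_j|\le3l . \tag{13}$$

The moduli of $c_1,\dots,c_n$ are at least $R/(2l^2)$ and are $R/(2l^3n_0)$-separated. Summing a harmonic series and using $\ln n=O(l)$ gives

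$$\sigma:=\max_j\sum_{k\ne j}\frac{|w_k|}{|c_j-c_k|}\le\frac{Cl^4}\Delta .$$

**A rank-one perturbation.** Let $D=\operatorname{diag}(c_0,\dots,c_n)$ and $v=(\sqrt{w_j})_j$, with any choice of square roots. We diagonalize $D-tvv^{\mathsf T}$ for $|t|\le1/(16\sigma)$. Put

$$s_j(t,\zeta)=\sum_{k\ne j}\frac{w_k}{c_j-c_k-tw_j\zeta}.$$

Since $|w_j|\le\sigma|c_j-c_k|$, we have $|tw_j\zeta|\le|c_j-c_k|/8$ whenever $|\zeta|\le2$. Hence $|s_j|\le2\sigma$. By Rouché's theorem, the equation

$$\zeta\,\big(1+ts_j(t,\zeta)\big)=1$$

has a unique root $\zeta_j(t)$ in $|\zeta|<2$. This root is simple, so it is holomorphic in $t$. Define

$$\lambda_j=c_j-tw_j\zeta_j,\qquad X_{jj}=0,\qquad X_{kj}=\frac{-t\zeta_jv_jv_k}{\lambda_j-c_k}\quad(k\ne j).$$

The $j$th column $x$ of $W=I+X$ satisfies $v^{\mathsf T}x=\zeta_jv_j$ and $(\lambda_j-D)x=-t\zeta_jv_jv$. It is therefore an eigenvector of $D-tvv^{\mathsf T}$ with eigenvalue $\lambda_j$.

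We have $|X_{kj}|\le4|t||v_jv_k|/|c_j-c_k|$. The Schur test with the vector $(|v_j|)_j$ gives

$$\|X\|\le4|t|\sigma\le\tfrac14 .$$

For $|z|<\Delta/(Cl^5)$, choose

$$t=t(z)=z\Big/\Big(1-z\sum_{k\ge1}\frac{w_k}{z-c_k}\Big).$$

With $C$ large, we have $|z|\sigma\le1/32$. Since $|c_k|\ge1/\sigma$, the function $t(z)$ is holomorphic and $|t|\le2|z|$. The denominator solves the equation for $\zeta_0$, so $\lambda_0=z$.

For $j\ge1$, we have $|\lambda_j-c_j|\le8|z|/\beta^2$. Consequently,

$$W\operatorname{diag}(z,c_1,\dots,c_n)W^{-1}=D-tvv^{\mathsf T}+Y,\qquad \|Y\|\le C|z|/\beta^2 . \tag{14}$$

**A change of norm.** Define $\Gamma\succeq I$ by

$$\|\Gamma x\|^2=\|x\|^2+\beta^2\sum_{k\ge0}\big|v^{\mathsf T}(4D)^kx\big|^2 .$$

Since $\|4D\|\le1/2$ and $\|v\|^2\le3l$,

$$\|\Gamma\|^2\le5\beta^2l,\qquad \|\Gamma D\Gamma^{-1}\|\le\tfrac14,\qquad \|v^{\mathsf T}\Gamma^{-1}\|\le1/\beta .$$

The middle bound follows by shifting the index $k$. When $x=v$, the terms with $k<l$ vanish by (13). As $4^l\ge\beta^2l$,

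$$\|\Gamma v\|^2\le3l+\tfrac43\beta^24^{-l}(3l)^2\le15l .$$

Set $V(z)=\frac43\Gamma W$. Part 1 follows from the bounds on $\Gamma$ and $X$. Conjugating (14) by $\Gamma$ gives

$$\|\mathcal A(z)-\mathcal A(0)\|\le2|z|\frac{\sqrt{15l}}\beta+\|\Gamma\|\|Y\|\le\frac{C\sqrt l\,|z|}\beta .$$

Also $\|\mathcal A(0)\|\le1/4$, which becomes at most $3/4$ after adding $cI$. This proves part 2.

Finally, define $\tau(Y)=v^{\mathsf T}\Gamma^{-1}Y\Gamma v$ for an arbitrary matrix $Y$. It has the required norm, and

$$\tau_k(z)=(v^{\mathsf T}W)_k\,(W^{-1}v)_k .$$

Cauchy–Schwarz gives $\sum_k|\tau_k|\le\frac53\|v\|^2\le5l$. Each of the two factors in $\tau_0$ equals $v_0+O(\|X\|\sqrt l)$, and $v_0^2=-1$. On the stated disc, $\|X\|\sqrt l\le8|z|\sigma\sqrt l$ is as small as we wish if $C$ is large. Hence $|\tau_0|\ge1/2$, which proves part 3. ∎

## D Convex spectra with small condition number

We prove (9) when $K$ is convex and $2\le\kappa<16L^{3/2}$. Constants here may depend on a lower bound $\theta$ for the inradius of $K$ within its affine hull.

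Use the construction of Section 4.1 with the $1\times1$ matrix $A_0=c$, and fix a label $j$. For $|z|,|w|\le1/(16q)$ and $1/2\le|s|\le2$, define

$$\begin{aligned}
\Theta(z,w,s)&=\Phi\big(c+zE_j(s),\ \bar c+wE_j(1/s)\big),\\
F(z,w)&=\operatorname{tr}\big[E_j(1)\,\Theta(z,w,1)\big],\\
\varphi(z,w,s)&=\Theta(z,w,s)-h(c)(I-E_j(s))-F(z,w)E_j(s).
\end{aligned}$$

The function $\varphi$ is holomorphic and bounded by $C(\alpha+1)$. If $c+z\in K$ and $s\in[1,2]$, then $c+zE_j(s)\in\mathcal M(K,2)$. Correctness of the algorithm gives

$$|F(z,\bar z)-h(c+z)|\le\kappa\epsilon,\qquad \|\varphi(z,\bar z,s)\|\le3\kappa\epsilon . \tag{15}$$

Expand $\varphi=\sum_k\varphi_k$ into terms homogeneous of degree $k$ in $(z,w)$. Each $s^{k+1}\varphi_k$ is a polynomial in $s$ of degree at most $2k+2$. Put $R_0=1/(32q)$. For $|z|,|w|\le R_0$, Cauchy's estimate gives $\|\varphi_k\|\le C(\alpha+1)2^{-k}$. So for some $m=O(L)$, the terms with $k>m$ sum to at most $\kappa\epsilon$.

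Let $z\in R_0(K-c)$ and $s\in[1,2]$. By convexity and (15), the polynomial

$$t\mapsto\sum_{k\le m}t^k\varphi_k(z,\bar z,s)$$

is bounded by $4\kappa\epsilon$ on $[0,1]$. Repeated use of Markov's inequality gives

$$\|\varphi_k(z,\bar z,s)\|\le4\kappa\epsilon\,(2m^2)^k\qquad(k\le m).$$

Let $\mathcal V$ be the real span of $K-c$. The set $R_0(K-c)$ contains a ball of $\mathcal V$ of radius $\theta R_0$. Apply the growth bound in (F5), first in $s$ and then along lines through the center of this ball. By homogeneity,

$$\|\varphi_k(z,\bar z,i)\|\le C\kappa\epsilon\,\big(Cm^2|z|/R_0\big)^k\qquad(z\in\mathcal V,\ k\le m).$$

Take $R=\min\{\Delta/2,\ R_0/(2Cm^2)\}$. Summing over $k$ gives $\|\varphi(z,\bar z,i)\|\le C\kappa\epsilon$ for all $z\in\mathcal V$ with $|z|<R$.

Now $\langle0|\varphi(z,\bar z,i)|0\rangle=\Psi_j(z,\bar z)-F(z,\bar z)$. Together with (15), this shows that

$$|\Psi_j(z,\bar z)-h(c+z)|\le C\kappa\epsilon$$

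for every $j$, whenever $c+z\in K$ and $|z|<R$. By Lemma 7, the holomorphic function $f(c+z)=\Psi(z)$ is within $C\kappa\epsilon$ of $h$ on $K\cap\mathbb D(c,R)$. It is bounded by $C\alpha$.

Since $\kappa<16L^{3/2}$, the error is at most $CL^2\epsilon$, and $R\ge\min\{\Delta,\kappa/q\}/(CL^5)$. This proves (9). ∎

## E Radius estimates for the applications

**Corollary 10.** If $h$ is holomorphic near $K$, it is its own approximant on discs of a fixed radius. If $h$ is Lipschitz, constant approximants give $r_h(\epsilon)=\Omega(\epsilon)$.

Now suppose that $r_h(\epsilon_k)/\epsilon_k\to\infty$ along some sequence. Then $\epsilon_k\to0$. Construct $F_k$ as in Section 3.1, with $r=r_h(\epsilon_k)/2$. These functions converge uniformly to $h$ on $K$. By (2),

$$|\bar\partial F_k|\le C\epsilon_k/r_h(\epsilon_k)\to0\quad\text{almost everywhere on }K .$$

So $h$ is continuous, and $\bar\partial h=0$ in the sense of distributions in the interior of $K$. By Weyl's lemma, $h$ is holomorphic there. Hence $r_h(\epsilon)=O(\epsilon)$ for every other $h$.

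**Corollary 11.** By the Schwarz lemma, an approximant on $\mathbb D(c,r)$ satisfies $|f(z)-f(c)|\le4|z-c|/r$. Thus, if $h$ differs by at least $0.15$ at two points of $K$ at distance $d$, then $r_h(\epsilon)\le Cd$ for $\epsilon\le1/20$.

1. The function $e^{-Tz}$ is bounded by $2$ on $\operatorname{Re}z\ge-(\ln2)/T$. It takes the values $1$ and $-1$ at $0$ and $i\pi/T$. Hence $r_h=\Theta(1/T)$.

2. The function $e^{-T/z}$ is bounded by $1$ on $\operatorname{Re}z>0$, so $r_h\ge\gamma$. In the stated range of $T$, the points $\gamma+i\sqrt{T\gamma}$ and $2\gamma+i\sqrt{T\gamma}$ lie in $K_\gamma$. The modulus of $h$ is at least $e^{-1}$ at the first and at most $e^{-5/3}$ at the second. Hence $r_h=\Theta(\gamma)$.

3. For $h(z)=e^{-T\sqrt z}$ on $K_0$, we have $|h(z)-h(w)|\le T|z-w|^{1/2}$. Constant approximants give $r_h(\epsilon)\ge\epsilon^2/T^2$.

   For the converse, let $k=\lceil\log_2(1/\epsilon)\rceil$, and suppose that $r_h(\epsilon)>2\theta^2/T^2$. Truncate the approximant at $0$ to degree $k$, and substitute $z=\theta^2x^2/T^2$. This gives a polynomial of degree $2k$ within $3\epsilon$ of $e^{-\theta|x|}$ on $[-1,1]$. Hence $|x|$ has a polynomial approximation of degree $2k$ with error at most $3\epsilon/\theta+\theta/2$.

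   By Bernstein's theorem, this error is at least $c_1/k$ for a universal $c_1>0$ [DL93]. The choice $\theta=6k\epsilon/c_1$ gives a contradiction for small $\epsilon$. Therefore $r_h(\epsilon)\le C\epsilon^2\log^2(1/\epsilon)/T^2$. ∎
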